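\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\ep}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Cov}{\mathcal{N}}
\newcommand{\Gh}{\hat G}
\newcommand{\Go}{G^{\circ}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\indi}[1]{\mathbf{1}\{#1\}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{Support Vector Regression for Right Censored Data:\\
The Optimal Cost of an Unknown Censoring Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

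\begin{document}
\maketitle

\begin{abstract}
In the finite sample bound of Goldberg and Kosorok for censored support vector machines, the error of the estimated censoring distribution is added to the excess risk. We construct a learning method for which this error is multiplied by the statistical complexity of the censoring model. The censoring model is arbitrary, and the failure time distribution is not modeled. Every correct censoring model with a finite uniform-norm entropy integral yields the uncensored learning rate. For a model with $N$ members, a pilot estimate of accuracy $\eps$ and variance exponent $\vartheta$, the additional risk is of order $\min\{(\eps^2\log N/n)^{1/(2-\vartheta)},\ \log N/n\}$, and we prove a matching lower bound.
\end{abstract}

\noindent\textbf{Keywords:} support vector regression, right censored data, oracle inequality, minimax rate, defensive forecasting.

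\section{Introduction}\label{sec:intro}
A common aim of follow-up studies is to predict a feature of a patient's failure time from covariates. The feature may be the truncated mean, a quantile, or survival beyond a given date. Each of these minimizes a risk, so with complete data it can be learned by a support vector machine (SVM) without modeling the rest of the failure time distribution. Under right censoring the risk is no longer directly observable. This paper determines how much accuracy is lost when the censoring distribution is unknown.

\citet{GK}, hereafter GK, proposed an SVM in which the uncensored observations are weighted by the inverse of an estimate of the censoring survival function $G$. Their main theorem bounds the excess risk by the terms known for uncensored data \citep[hereafter SC08]{SVR}, plus a term that is linear in the estimation error $\eps$ of $G$. We call this additional term the \emph{censoring cost}. It limits their rate to $n^{-1/2}$ even for a parametric censoring model, and to much slower rates for flexible models.

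Later work has reduced the cost in several ways. \citet{ACP} analyzed least squares with kernel Kaplan--Meier weights under smoothness conditions, and obtained a root-$n$ term plus smoothing errors. Localized analyses of estimated losses \citep{FS,vdL} replace $\eps$ by $\eps^2$ for strongly convex risks. The analogue for a variance exponent $\vartheta\in[0,1]$ is $\eps^{\gamma}$, where $\gamma=2/(2-\vartheta)$. Doubly robust methods \citep{RvdL,SM,Sandqvist} multiply $\eps$ by the error of a second estimate, concerning the failure time given the covariates and survival to each time $t$. This improves the rate only if the second estimate is consistent. In the setting of GK, regularity is assumed only for the function being learned, and no rate for the second estimate is available.

We show that a product bound can be obtained without a second estimate. Its place is taken by the complexity of the censoring model $\G$. Theorem~\ref{thm:main} is an oracle inequality for an arbitrary, possibly misspecified, model. The table shows some of its consequences for the censoring cost. In the first two columns the usual estimation rates are substituted for $\eps$.

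\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Censoring model & GK & Localized weighting & This paper\\
\hline
$N$ members & $(\log N/n)^{1/2}$ & $(\log N/n)^{1/(2-\vartheta)}$ & $\log N/n$\\
$N$ members, uniform pilot error $\eps$ & $\eps$ & $\eps^\gamma$ & $(\eps\sqrt{\log N/n})^{\gamma}$\\
Entropy $u^{-\alpha}$, $\alpha<2$ & $n^{-1/(2+\alpha)}$ & $n^{-\gamma/(2+\alpha)}$ & no loss in rate\\
Entropy $u^{-\alpha}$, $\alpha>2$ & $n^{-1/(2+\alpha)}$ & $n^{-\gamma/(2+\alpha)}$ & $n^{-\gamma/\alpha}$\\
\hline
\end{tabular}
\end{center}

\noindent Theorem~\ref{thm:lower} shows, for every $\vartheta$, that the smaller of the first two entries of the last column is optimal, and so is the last entry.

The method visits the subjects one at a time and imputes a failure time for each before looking at that subject's outcome. A backward recursion in time chooses the imputations so that they pass a goodness-of-fit test for all candidate censoring distributions at once. An SVM is then fitted to the imputed sample.

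Related effects are known for scalar parameters. \citet{WS} estimate an average treatment effect with bias $s\log d/n$ under an $s$-sparse logistic propensity model and no outcome model. For partial linear models and linear functionals, \citet{GYCF} show that the stochastic error of a general nuisance class can be made to enter squared; see also \citet{Gu}. These are the closest earlier results that we know. Here the nuisance is a function of continuous time, the target is a function, and the cost has two regimes that depend on the variance exponent.

Our construction borrows several ideas. Choosing forecasts so that a mixture of bettors cannot profit is defensive forecasting \citep{VTS}, and our bets have the product form of \citet{CMS}. The observation that accuracy against a class of weights can replace estimation of the weights is due to \citet{Kim}; \citet{YL} apply it to covariate shift for survival data. Minimizing a loss on simulated outcomes that tests cannot distinguish from real ones appears in \citet{Gopalan}. The new step is Lemma~\ref{lem:stop}. It makes defensive forecasting possible under right censoring, using scores that are controlled by the uniform norm of the weights.

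The result has two limitations. The method enumerates nets, and we do not claim that it is computationally efficient. Also, our conditions on the loss are more restrictive than those of GK for a general loss, although they are no stronger for any of the four losses that GK treat (Remarks~\ref{rem:B1} and~\ref{rem:B2}).

Section~\ref{sec:prelim} introduces the setting, and Section~\ref{sec:method} defines the method. Section~\ref{sec:main} presents the finite sample bound, its consequences and the lower bound. Section~\ref{sec:summary} discusses open questions. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We describe the data and the censoring model first, and then the losses. The notation is close to that of GK and SC08.

\subsection{Data Setup}
We observe i.i.d.\ triplets $(Z_i,U_i,\delta_i)$, $i\le n$. Here $Z\in\mathcal Z\subset\mathbb R^d$, $U=T\wedge C$ and $\delta=\indi{T\le C}$, and the failure time $T$ and censoring time $C$ lie in $[0,\tau]$. We write $\ep$ for the average over $i$ and $P$ for the population mean. It is convenient to use the left-continuous survival function $G(t|z)=P(C\ge t\,|\,Z=z)$. The assumptions on censoring are those of GK:
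\begin{enumerate}
\item[(A1)] $G(\tau|z)\ge K>0$ for all $z$.
\item[(A2)] $T$ and $C$ are conditionally independent given $Z$.
\end{enumerate}
The at-risk indicator $\mathbf Y(t)=\indi{U>t}+\indi{U=t,\delta=0}$ is observed, and equals $\indi{T>t,\,C\ge t}$.

An \emph{array} is a collection $v=(v_1,\dots,v_n)$ of bounded left-continuous functions on $[0,\tau]$. A function of $(t,z)$ is identified with the array of its values at $Z_1,\dots,Z_n$. Put
\[
\|v\|_\infty=\max_i\sup_{t\le\tau}|v_i(t)|,\qquad
\|v\|_n^2=\frac1n\sum_{i=1}^n\sup_{t\le U_i}v_i(t)^2 .
\]

A \emph{censoring model} $\G$ is any nonempty set of conditional survival functions that satisfy (A1). It need not contain $G$. Let $\Cov:(0,1]\to[1,\infty]$ be nonincreasing, with $\Cov(1)=1$. We require that whenever $\Cov(2^{-j})<\infty$, a $2^{-j}$-net $\G_j\subset\G$ for $\|\cdot\|_\infty$ with at most $\Cov(2^{-j})$ members is given. The nets may depend measurably on the covariates. The covering numbers of $\G$ in the uniform norm are always a valid choice. Define
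\begin{equation}\label{eq:J}
\Ent(u)=\log\frac{e\,\Cov(u)}{u},\qquad
J_n(\eps)=\inf_{0<u\le\eps}\Big\{u+\frac1{\sqrt n}\int_u^\eps\sqrt{\Ent(x)}\,dx\Big\},
\end{equation}
and $J_n(0)=0$. Note that $J_n(\eps)\le\eps$ for every model. Let $u_n\in(0,1]$ be any number with $\Ent(u_n)\le nu_n^2$.

A \emph{pilot} is an array $\Gh$ with values in $[K,1]$ such that $\Gh_i$ is a measurable function of all the covariates, the first $i-1$ triplets, and possibly independent auxiliary data.

\begin{example}
\textbf{Trivial and split-sample pilots:} The constant $\Gh\equiv1$ is a pilot. So is any estimator of $G$ computed from a separate part of the sample and truncated below at $K$. This includes the Kaplan--Meier, Cox and generalized Kaplan--Meier estimators.
\end{example}

\begin{example}\label{ex:lik}
\textbf{Likelihood pilot:} Let $\G$ be finite. Let $Q_{G'}(\cdot|z)$ be the law with survival function $G'(\cdot|z)$, and let $q_{G'}$ be its jointly measurable density with respect to $\sum_{G''\in\G}Q_{G''}(\cdot|z)$. Put
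\[
l_i(G')=G'(U_i|Z_i)^{\delta_i}\,q_{G'}(U_i|Z_i)^{1-\delta_i}.
\]
Let $\Gh_i$ be the average of the functions $G'(\cdot|Z_i)$, $G'\in\G$, with weights proportional to $\prod_{m<i}l_m(G')^{1/2}$. Equal weights are used if all these products vanish.
\end{example}

\subsection{Loss Functions}
Let $Y(T)$ be the response and $L(z,y,s)\ge0$ a measurable loss. The risk is $\Risk(f)=PL(Z,Y(T),f(Z))$, and $\Risk^*$ is its infimum over measurable $f$. Write $\bar s$ for $s$ clipped to $[-M,M]$, and $\TV(h)$ for the total variation of a function $h$ on $[0,\tau]$. Throughout we assume:
\begin{enumerate}
\item[(B1)] $L(z,y,\bar s)\le L(z,y,s)$ for all $z,y,s$. For $s,s'\in[-M,M]$, the functions $L_{z,s}(t)=L(z,Y(t),s)$ are uniformly bounded and left-continuous, and
\[
\sup_t|L_{z,s}(t)-L_{z,s'}(t)|+\TV(L_{z,s}-L_{z,s'})\le c_L|s-s'| .
\]
\end{enumerate}

\begin{rem}\label{rem:B1}
Let $Y(\cdot)$ be monotone and left-continuous with values in $[-M,M]$, such as $Y(t)=t$ or $Y(t)=2\cdot\indi{t>t_0}-1$. For the squared error, absolute deviation and quantile losses, and for the hinge loss with $M=1$, the difference $L_{z,s}-L_{z,s'}$ is monotone in $t$. Its variation is then at most twice its supremum norm, so (B1) holds.
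\end{rem}

Let $H$ be a separable reproducing kernel Hilbert space on $\mathcal Z$, with unit ball $B_H$ and a measurable kernel normalized so that $\mathsf k(z,z)\le1$. For $f,g\in H$ define an array $h_{f,g}$ and a distance $d_n\le1$ by
\[
(h_{f,g})_i(t)=L(Z_i,Y(t),\bar f(Z_i))-L(Z_i,Y(t),\bar g(Z_i)),\qquad
d_n(f,g)=\frac{\{\ep(\bar f-\bar g)^2\}^{1/2}}{2M}.
\]

\section{Censored SVM by Sequential Imputation}\label{sec:method}
We first define a score that compares an imputed time with a censored observation. We then show that any weighted sum of scores can be kept small, whatever is observed. This leads to the learning method.

Let $A=\{t_1<\dots<t_m=\tau\}\subset[0,\tau]$, and let $\lceil t\rceil_A$ be the least element of $A$ that is not smaller than $t$. One may read $A$ as the forecast that the subject fails at $t_1$, or at $t_2$ if still alive after $t_1$, and so on. For functions $v,h$ on $[0,\tau]$, define the observable score
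\begin{equation}\label{eq:score}
X^A(v,h)=\delta\,v(U)\{h(U)-h(\lceil U\rceil_A)\}+\sum_{k<m}\mathbf Y(t_k)\,v(t_k)\{h(t_{k+1})-h(t_k)\}.
\end{equation}
For $v=1/G$ this is the augmented weighting score \citep{RRZ,RvdL} of a degenerate working model whose hazards are zero or one.

\begin{lem}\label{lem:score}
The score is bilinear in $(v,h)$, and $|X^A(v,h)|\le2\,\TV(h)\sup_{t\le U}|v(t)|$. Under \textup{(A1)--(A2)}, for fixed $A$ and $h$,
\[
\E\big[X^A(1/G(\cdot|Z),h)\,\big|\,Z,T\big]=h(T)-h(t_1).
\]
\end{lem}
\begin{proof}
The first two claims are read off \eqref{eq:score}. The first term of \eqref{eq:score} has conditional mean $h(T)-h(\lceil T\rceil_A)$. The second has conditional mean $\sum_{k:t_k<T}\{h(t_{k+1})-h(t_k)\}=h(\lceil T\rceil_A)-h(t_1)$.
\end{proof}

\begin{lem}\label{lem:stop}
Let $(q_\iota,v_\iota,h_\iota)$ be a countable family of real numbers and left-continuous functions such that $S=\sum_\iota|q_\iota|\sup|v_\iota|\,\TV(h_\iota)<\infty$. Then there is a finite set $A\ni\tau$ such that
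\[
\sum_\iota q_\iota X^A(v_\iota,h_\iota)\le 1/n\qquad\text{for every value of }(U,\delta).
\]
\end{lem}
\begin{proof}
Put $D(t,s)=\sum_\iota q_\iota v_\iota(t)\{h_\iota(t)-h_\iota(s)\}$. The series converges uniformly, so $D$ is left-continuous in $t$. Start with $s=\tau$ and $A=\{\tau\}$. If $\{t<s:D(t,s)>1/n\}$ is empty, stop. Otherwise let $s'$ be its supremum. Left-continuity gives $D(s',s)\ge1/n$, and since $D(s,s)=0$ we have $s'<s$. Add $s'$ to $A$ and repeat with $s'$ in place of $s$.

The values $D(s',s)$ from successive steps sum to at most $S$, so the recursion ends after at most $nS$ steps. By construction, $D(t,\lceil t\rceil_A)\le1/n$ for every $t$, and $D(t_k,t_{k+1})\ge0$. Therefore
\[
\sum_\iota q_\iota X^A(v_\iota,h_\iota)=\delta D(U,\lceil U\rceil_A)-\sum_{k<m}\mathbf Y(t_k)D(t_k,t_{k+1})\le1/n.\qedhere
\]
\end{proof}

We next specify the tests. Set $\G_j=\emptyset$ if $j=-1$ or $\Cov(2^{-j})=\infty$. For $j\ge0$, let $\mathcal V_j$ be the list of arrays
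\[
1/\Gh,\qquad 1/G'-1/\Gh,\qquad 1/G'-1/G''\qquad(G'\in\G_j,\ G''\in\G_{j-1}).
\]
For integers $r,k\ge0$, form $F_{r,k}$ by running through a fixed dense sequence in $2^rB_H$, keeping each element whose $d_n$-distance from those already kept exceeds $2^{-k}$. This is a finite $2^{-k}$-net of $2^rB_H$. Let $\mathcal P_{r,k}=(F_{r,k}\cup F_{r,k+1})^2$.

A \emph{test} is a tuple $\iota=(j,v,r,k,g,g',m)$ with $v\in\mathcal V_j$, $(g,g')\in\mathcal P_{r,k}$ and $m\in\mathbb Z\setminus\{0\}$. Writing $h=h_{g,g'}$, we give it the weight $\pi_\iota$ and the stakes $\theta_{\iota,i}$ defined by
\[
\pi_\iota=\frac{2^{-j-r-k-5}}{m^2|\mathcal V_j||\mathcal P_{r,k}|},\qquad
b_i=2\sup_t|v_i(t)|\,\TV(h_i),\qquad
\theta_{\iota,i}=\frac m{\sqrt n}\,\indi{|m|b_i\le\sqrt n/2}.
\]
The weights sum to less than one.

Start with capitals $\mathcal C_0(\iota)=1$. For $i=1,\dots,n$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:stop} to the $i$-th components $(v_i,h_i)$ of all the tests, with $q_\iota=\pi_\iota\mathcal C_{i-1}(\iota)\theta_{\iota,i}$. Call the resulting set $A_i$, and impute $\hat T_i=\min A_i$.
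\item Use $(U_i,\delta_i)$ to compute $X_i(v,h)=X^{A_i}(v_i,h_i)$, and set $\mathcal C_i(\iota)=\mathcal C_{i-1}(\iota)\{1+\theta_{\iota,i}X_i(v,h)\}$.
\end{enumerate}
The \emph{imputed SVM decision function} is
\begin{equation}\label{eq:svm}
f_\lambda\in\argmin_{f\in H}\ \lambda\|f\|_H^2+\hat\Risk(\bar f),\qquad
\hat\Risk(f)=\frac1n\sum_{i=1}^nL(Z_i,Y(\hat T_i),f(Z_i)).
\end{equation}

\begin{lem}\label{lem:capital}
The method is well defined and can be chosen measurable. For every data set and every test with $m\ge1$, writing $\theta=m/\sqrt n$ and $X_i=X_i(v,h)$,
\begin{equation}\label{eq:capital}
|\ep X|\le\frac{\log(2/\pi_\iota)}{n\theta}+\theta\,\ep X^2+\ep|X|\indi{\theta b>1/2}.
\end{equation}
\end{lem}
\begin{proof}
Since $|\theta_{\iota,i}X_i|\le1/2$, the capitals are positive. Suppose that $\sum_\iota\pi_\iota\mathcal C_{i-1}(\iota)\le1+(i-1)/n$. Then Lemma~\ref{lem:stop} applies with $S\le1/2$, and gives $\sum_\iota\pi_\iota\mathcal C_i(\iota)\le1+i/n$. By induction, $\mathcal C_n(\iota)\le2/\pi_\iota$. As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
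\[
\sum_i\theta_{\iota,i}X_i\le\log(2/\pi_\iota)+\theta^2\sum_iX_i^2 .
\]
Apply this to $m$ and $-m$, and restore the terms with zero stake, to get \eqref{eq:capital}.

By left-continuity, the suprema in Lemma~\ref{lem:stop} may be taken over rational $t$, so the sets $A_i$ are measurable. In \eqref{eq:svm} it suffices to minimize over the span of the functions $\mathsf k(\cdot,Z_i)$, where the objective is continuous and coercive. Hence a minimizer exists, and Aumann's selection principle (SC08, Lemma~A.3.18) provides one that is measurable for the completed $\sigma$-field.
\end{proof}

\section{Theoretical Results}\label{sec:main}
Section~\ref{sub:finite} contains the main theorem. We apply it to consistency and misspecification in Section~\ref{sub:cons}, and to learning rates in Section~\ref{sub:rates}. Optimality is treated in Section~\ref{sub:lower}.

\subsection{Finite Sample Bounds}\label{sub:finite}
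Let $e_i(F,L_2(\mu))$ be the infimum of the radii at which $2^{i-1}$ balls in $L_2(\mu)$ cover $F$. We use a variance bound and the entropy bound of GK.
\begin{enumerate}
\item[(B2)] There are a function $f^*:\mathcal Z\to[-M,M]$ with $\Risk(f^*)=\Risk^*$ and constants $\vartheta\in[0,1]$ and $V$ such that $P(\bar f-f^*)^2\le V\{\Risk(\bar f)-\Risk^*\}^{\vartheta}$ for all $f\in H$.
\item[(B3)] There are $a\ge1$ and $p\in(0,1)$ such that $\E\,e_i(B_H,L_2(\mathbb P_m))\le a\,i^{-1/(2p)}$ for all $i,m\ge1$.
\end{enumerate}

\begin{rem}\label{rem:B2}
The inequality in (B2) always holds with $\vartheta=0$, and it holds for squared error with $\vartheta=1$. GK put the second moment of the loss difference on the left-hand side. For the hinge loss the two forms coincide. For the $\alpha$-quantile loss, and hence for absolute deviation, they are equivalent up to the value of $V$. Indeed, suppose $\bar f(z)>f^*(z)$. Then the loss difference equals $(1-\alpha)(\bar f-f^*)(z)$ on $\{Y\le f^*(z)\}$, an event of conditional probability at least $\alpha$. The opposite case is symmetric.
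\end{rem}

Put $\gamma=2/(2-\vartheta)\in[1,2]$ and $\omega=2-p-\vartheta+\vartheta p\ge1$. The censoring cost $\Xi_n$ is the smallest of the three quantities
\begin{align}
&\|\Gh-G\|_n^\gamma,\label{eq:c1}\\
\inf_{\Go\in\G}\ &\Big\{J_n\big(\|\Gh-\Go\|_\infty\big)^\gamma+\|\Go-G\|_n^\gamma\Big\},\label{eq:c2}\\
\inf_{\Go\in\G}\ &\Big\{J_n\big(\|\Gh-\Go\|_n\vee u_n\big)+\|\Go-G\|_n^\gamma\Big\}.\label{eq:c3}
\end{align}

\begin{thm}\label{thm:main}
Assume \textup{(A1)--(A2)} and \textup{(B1)--(B3)}. Let $\G$ be any censoring model and $\Gh$ any pilot. Let $n\ge1$ and $1\le\eta\le n^p$. With probability at least $1-3e^{-\eta}$, simultaneously for all $\lambda>0$ and $f_0\in H$,
\begin{align*}
\lambda\|f_\lambda\|_H^2+\Risk(\bar f_\lambda)-\Risk^*
&\le2\big(\lambda\|f_0\|_H^2+\Risk(\bar f_0)-\Risk^*\big)\\
&\quad+W\Big\{\lambda+\Big(\frac{a^{2p}}{\lambda^pn}\Big)^{1/\omega}+\Big(\frac\eta n\Big)^{1/(2-\vartheta)}+\Xi_n\Big\},
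\end{align*}
where $W$ depends only on $p,\vartheta,V,M,c_L$ and $K$.
\end{thm}
The proof is in Appendix~\ref{app:main}. From now on, $\lesssim$ hides constants with the same dependence as $W$.

The bound of GK contains the mean absolute error of $\Gh$ at the observed times, which they bound by the uniform error $\eps$ to obtain rates. With a split-sample pilot, \eqref{eq:c1} is at most $\eps^\gamma$, the cost of localized weighting. The further gain comes from \eqref{eq:c2} and \eqref{eq:c3}, where the pilot error is only the upper limit of an integral carrying the factor $n^{-1/2}$. The method does not need to know the accuracy of the pilot. The additional term $\lambda$ does not affect the rates below.

\begin{rem}
The proof uses \eqref{eq:svm} only through the inequality $\lambda\|f_\lambda\|_H^2+\hat\Risk(\bar f_\lambda)\le\lambda\|f_0\|_H^2+\hat\Risk(\bar f_0)$. For convex $L$, the ordinary SVM fitted to the pairs $(Z_i,\hat T_i)$ therefore satisfies the same bound for every $f_0$ with $\sup|f_0|\le M$.
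\end{rem}

For finite models the cost can be made explicit. The following lemma rests on the standard argument for fractional posteriors \citep{Zhang}, and is proved in Appendix~\ref{app:add}.

\begin{lem}\label{lem:pilot}
Assume \textup{(A1)--(A2)}, and let $|\G|=N$. Suppose that some $\Go\in\G$ satisfies
\begin{equation}\label{eq:dom}
Q_G(\cdot|z)\le e^{1/n}Q_{\Go}(\cdot|z)\qquad\text{for all }z,
\end{equation}
as is the case when $G\in\G$. Then for $\eta\ge1$ the likelihood pilot satisfies $\|\Gh-G\|_n^2\le7(\log N+\eta)/n$ with probability at least $1-2e^{-\eta}$.
\end{lem}

\begin{cor}\label{cor:finite}
In Theorem~\ref{thm:main}, let $|\G|=N$. The following hold after enlarging $W$.
\begin{enumerate}
\item[(a)] If $G\in\G$, then on the event $\|\Gh-G\|_\infty\le\eps$, the cost $\Xi_n$ may be replaced by $(\eps^2\log N/n)^{1/(2-\vartheta)}$.
\item[(b)] If \eqref{eq:dom} holds and $\Gh$ is the likelihood pilot, then with probability at least $1-5e^{-\eta}$ the bound holds with $\log N/n$ in place of $\Xi_n$.
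\end{enumerate}
\end{cor}
\begin{proof}
Taking $\Cov\le N$ and letting $u\downarrow0$ in \eqref{eq:J} gives
\[
J_n(x)\lesssim x\sqrt{\log(eN/x)/n}\lesssim x\sqrt{\log N/n}+n^{-1/2}.
\]
Part (a) now follows from \eqref{eq:c2}.

For (b), take $u_n^2=1\wedge\{\log(eNn)/n\}$. Condition \eqref{eq:dom} gives $\|\Go-G\|_\infty\le1/n$. By Lemma~\ref{lem:pilot}, \eqref{eq:c3} is therefore $\lesssim\{\log(Nn)+\eta\}/n$. The part $\log n/n\lesssim n^{-1/(1+p)}$ is absorbed, because at least one of $\lambda$ and $\{a^{2p}/(\lambda^pn)\}^{1/\omega}$ is as large as $n^{-1/(1+p)}$.
\end{proof}

\subsection{Consistency and Misspecified Censoring Models}\label{sub:cons}
Consistency does not require a consistent estimate of $G$. When the model is wrong, the limiting risk is controlled by its best member, whichever pilot is used.

\begin{cor}
Assume \textup{(A1)--(A2)}, \textup{(B1)--(B3)}, $\inf_{f\in H}\Risk(f)=\Risk^*$, and $\Cov(u)<\infty$ for all $u$. If $\lambda_n\to0$ and $n\lambda_n^p\to\infty$, then for every pilot
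\[
\Risk(\bar f_{\lambda_n})-\Risk^*\le W\inf_{\Go\in\G}\Big(P\sup_{t\le U}|\Go(t|Z)-G(t|Z)|^2\Big)^{1/(2-\vartheta)}+o_P(1).
\]
In particular, the method is risk consistent if $G\in\G$.
\end{cor}
\begin{proof}
For all $u$ and $\eps$ we have $J_n(\eps)\le u+\sqrt{\Ent(u)/n}$, so $J_n\to0$ uniformly. Apply Theorem~\ref{thm:main} and \eqref{eq:c2} with fixed $f_0$, $\Go$ and $\eta$, and use the law of large numbers for $\|\Go-G\|_n^2$. Then optimize over $f_0$ and $\Go$, and let $\eta\to\infty$.
\end{proof}

\subsection{Learning Rates}\label{sub:rates}
For rates we add the usual approximation condition:
\begin{enumerate}
\item[(B4)] There are $c_1$ and $\beta\in(0,1]$ such that $\inf_{f\in H}\{\lambda\|f\|_H^2+\Risk(f)\}-\Risk^*\le c_1\lambda^\beta$ for all $\lambda>0$.
\end{enumerate}

\begin{cor}\label{cor:rates}
Assume \textup{(A1)--(A2)} and \textup{(B1)--(B4)}. Let $G\in\G$ and $\log\Cov(u)\le c_2u^{-\alpha}$. For $\lambda_n=n^{-1/(\omega\beta+p)}$ and any pilot, including $\Gh\equiv1$,
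\[
\Risk(\bar f_{\lambda_n})-\Risk^*=O_P\big(n^{-\beta/(\omega\beta+p)}+\xi_n\big),\qquad
\xi_n=\begin{cases}0,&\alpha<2,\\ (n^{-1/2}\log n)^\gamma,&\alpha=2,\\ n^{-\gamma/\alpha},&\alpha>2.\end{cases}
\]
More generally, one can take $\xi_n=0$ whenever $\int_0^1\sqrt{\log\Cov(u)}\,du<\infty$.
\end{cor}
\begin{proof}
If the integral is finite, let $u\downarrow0$ in \eqref{eq:J} to get $\sup J_n=O(n^{-1/2})$. For $\alpha\ge2$, take $u=\eps\wedge n^{-1/\alpha}$ to get $\sup J_n^\gamma=O(\xi_n)$. Substitute in \eqref{eq:c2}, and note that $\lambda_n\le\lambda_n^\beta$ and $\beta/(\omega\beta+p)\le1/(2-\vartheta)$.
\end{proof}

The exponent $\beta/(\omega\beta+p)$ is the one obtained for complete data by balancing the approximation and entropy terms. The exponent of GK is the minimum of this exponent and two others, one of which is that of the uniform estimation error of $G$.

\begin{example}
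\textbf{Additive Cox censoring:} On $\mathcal Z=[0,1]^d$ let
\[
G(t|z)=\exp\{-\Lambda(t)e^{\varphi_1(z_1)+\dots+\varphi_d(z_d)}\},
\]
where $\Lambda$ and the $\varphi_l$ are unknown, with given bounds on their size and Lipschitz constants. Then $\alpha=1$. With the usual estimation rate $n^{-1/3}$ for Lipschitz components, the bound of GK is no better than $n^{-1/3}$, and that of localized weighting no better than $n^{-2/3}$. For squared error, Corollary~\ref{cor:rates} gives $n^{-\beta/(\beta+p)}$. This is arbitrarily close to $n^{-1}$ for a Gaussian kernel and $f^*\in H$.
\end{example}

\begin{example}
\textbf{Sparse censoring hazard:} Let the censoring hazard on $[0,\tau)$ be $\exp\{\mathbf b'x(t,z)\}$, with known features $x\in[-1,1]^D$. Suppose that $\mathbf b$ has at most $s$ nonzero entries and a given bound on its $\ell_1$-norm. The log density of $C$, including its atom at $\tau$, is Lipschitz in $\mathbf b$ for this norm. A grid with mesh of order $1/n$ therefore satisfies \eqref{eq:dom}, with $\log N=O(s\log(Dn))$. The censoring cost is $O(s\log(Dn)/n)$. This holds even for the hinge and quantile losses with $\vartheta=0$, for which the weighting bounds give its square root.
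\end{example}

\subsection{Lower Bound}\label{sub:lower}
By using the better of its two pilots, Corollary~\ref{cor:finite} achieves the cost
\[
\Xi(n,N,\eps)=\min\Big\{\Big(\frac{\eps^2\log N}{n}\Big)^{1/(2-\vartheta)},\ \frac{\log N}{n}\Big\}.
\]
No method does better, even when $H$ is one-dimensional.

\begin{thm}\label{thm:lower}
Let $\vartheta\in[0,1]$, $2\le N\le e^n$ and $0<\eps\le1$. There exist a convex loss, a one-dimensional $H$, a model $\G$ with at most $N$ members, a nonrandom pilot, and a finite set of distributions with the following properties.
\begin{enumerate}
\item[(a)] The set $\G\cup\{\Gh\}$ has diameter at most $\eps$ in the uniform norm.
\item[(b)] Each distribution has $G\in\G$ and $f^*\in B_H$. It satisfies \textup{(A1)--(A2)} and \textup{(B1)--(B3)} for every $p\in(0,1)$, with constants that depend only on $\vartheta$ and $p$.
\item[(c)] For every learning method $\tilde f$, under one of these distributions,
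\[
\Pr\big\{\Risk(\tilde f)-\Risk^*\ge2^{-17}\,\Xi(n,N,\eps)\big\}\ge1/4 .
\]
\end{enumerate}
One can use the hinge loss for $\vartheta=0$ and squared error for $\vartheta=1$.
\end{thm}
The proof is in Appendix~\ref{app:add}. For these distributions, the remaining terms of Theorem~\ref{thm:main} can be made $O(n^{-1/(2-\vartheta+\vartheta p)})$ for any $p$. Thus $\Xi(n,N,\eps)$ is the exact minimax order whenever it exceeds $n^{-1/(2-\vartheta)}$ by a positive power of $n$.

Now take $N=\lfloor e^n\rfloor$. The lower bound is then of order $\eps^\gamma$, and the model $\{\Gh\}$ is misspecified by at most $\eps$. So the exponent of the misspecification term cannot be raised. If also $\eps=n^{-1/\alpha}$, then (a) gives $\log\Cov(u)\le u^{-\alpha}$ for $\G$. So the term $n^{-\gamma/\alpha}$ in Corollary~\ref{cor:rates} is optimal too.

\section{Concluding Remarks}\label{sec:summary}
We have shown that the error in estimating the censoring distribution need not be passed on to the excess risk. For models with a finite entropy integral the rate is unaffected, and for larger models we have identified the worst-case cost.

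Three questions remain. The first is whether there are efficient implementations for specific models; this paper has no numerical study. The second concerns a wrong censoring model combined with an accurate failure time model. A doubly robust bound can then be smaller than ours, and it would be useful to have both guarantees in one method. Finally, Theorem~\ref{thm:lower} concerns the worst model of a given size, and a particular model may have a smaller cost than its entropy suggests.

\appendix
\section{Proofs}
Throughout, $1\le\eta\le n^p$. For $R=2^r$ with $r\ge0$, write
\[
\psi_R(\rho)=\frac{(aR)^p\rho^{1-p}}{\sqrt n},\qquad
\rho_R^2=\Big(\frac{(aR)^{2p}}n\Big)^{1/(1+p)},\qquad
\kappa_j=\sqrt{\frac{\Ent(2^{-j})}n}.
\]
Let
\[
E_f(z)=\E\big[L(z,Y(T),\bar f(z))-L(z,Y(T),f^*(z))\,\big|\,Z=z\big].
\]
Then $PE_f=\Risk(\bar f)-\Risk^*$. Also $E_f\ge0$ almost everywhere, since $f^*$ minimizes the risk over all measurable functions.

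\subsection{Auxiliary Results}
The first two lemmas concern only the covariates and use standard arguments.

\begin{lem}\label{lem:entropy}
With probability at least $1-e^{-\eta}$, $\log|F_{r,k}|\lesssim(a2^{r+k})^{2p}$ for all $r,k\ge0$.
\end{lem}
\begin{proof}
Let $\Sigma_m$ and $\Sigma$ be the empirical and population means of $\mathsf k(\cdot,Z)\otimes\mathsf k(\cdot,Z)$, and let $\mu_j(\cdot)$ denote ordered eigenvalues. The image of $B_H$ in $L_2(\mathbb P_m)$ is an ellipsoid with semi-axes $\mu_j(\Sigma_m)^{1/2}$. Comparing volumes in the first $j$ axes gives $\mu_j(\Sigma_m)^{1/2}\le2e_j(B_H,L_2(\mathbb P_m))$. Since $\Sigma_m\to\Sigma$ almost surely in Hilbert--Schmidt norm, (B3) and Fatou's lemma give $\mu_j(\Sigma)\le4a^2j^{-1/p}$.

Let $\mathbf K$ be the Gram matrix, and put $D(x)=\tr\{\mathbf K(\mathbf K+xI)^{-1}\}$ for $x>0$. This is a concave function of $\Sigma_n$, so
\[
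\E D(x)\le\sum_j\frac{\mu_j(\Sigma)}{\mu_j(\Sigma)+x/n}\lesssim(na^2/x)^p.
\]
Put $Q=x(\mathbf K+xI)^{-1}$, so that $0\preceq Q\preceq I$. By block inversion, deleting $Z_i$ decreases $D(x)$ by $1-(Q^2)_{ii}/Q_{ii}$, which lies in $[0,1-Q_{ii}]$. Moreover $1-Q_{ii}\le1\wedge x^{-1}$ and $\sum_i(1-Q_{ii})=D(x)$.

Hence $S=(1\vee x)D(x)$ is self-bounding: its decrements lie in $[0,1]$ and sum to at most $S$. Such variables satisfy $\log\E e^S\le(e-1)\E S$ \citep[Theorem~6.12]{BLM}. By Markov's inequality and a union bound, with probability at least $1-e^{-\eta}$, for all $l\in\mathbb Z$,
\[
D(2^l)\le2\E D(2^l)+(1\wedge2^{-l})(\eta+|l|+1)\lesssim(na^22^{-l})^p.
\]
The last step uses $\eta\le n^p$.

Choosing $2^l\in(ny^2/2,ny^2]$ shows that the number of semi-axes $s_j=\mu_j(\Sigma_n)^{1/2}$ that exceed $y$ is $\lesssim(a/y)^{2p}$. To cover the ellipsoid at radius $y$, discard the axes with $s_j\le y/2$ and use the volume bound for the others. The logarithm of the covering number is at most
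\[
\sum_{s_j>y/2}\log(6s_j/y)\lesssim\sum_{l\ge0}(l+1)\Big(\frac a{2^ly}\Big)^{2p}\lesssim(a/y)^{2p}.
\]
Clipping is a contraction, so a ball of radius $M2^{-k}$ in $L_2(\ep)$ contains at most one point of $F_{r,k}$. Take $y=M2^{-k-r}$.
\end{proof}

\begin{lem}\label{lem:transfer}
With probability at least $1-e^{-\eta}$, for all $R=2^r$ and $f\in RB_H$, and for both $\phi=E_f$ and $\phi=(\bar f-f^*)^2$,
\[
|(\ep-P)\phi|\le P\phi/10+W_0(\rho_R^2+\eta/n),\qquad\text{where }W_0\lesssim1.
\]
\end{lem}
\begin{proof}
We use the following consequence of symmetrization, Theorem~7.16 of SC08 and Talagrand's inequality (SC08, Theorem~7.5). Let $\mathcal F$ be separable in the uniform norm. Suppose that $|\phi|\le b$ and $P\phi^2\le\sigma^2$ on $\mathcal F$, and that $\E e_i(\mathcal F,L_2(\ep))\le a_1i^{-1/(2p)}$ for all $i$, with $a_1\ge b$. Then with probability at least $1-e^{-y}$,
\[
\sup_{\mathcal F}|(\ep-P)\phi|\le c_p\Big\{\frac{a_1^p\sigma^{1-p}}{\sqrt n}+\Big(\frac{a_1^{2p}b^{1-p}}n\Big)^{1/(1+p)}+\sigma\sqrt{\frac yn}+\frac{by}n\Big\}.
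\]

Our functions are nonnegative, bounded and Lipschitz in $f(z)$. Let $x_l=2^lW_0(\rho_R^2+\eta/n)$ for $l\ge0$. For each of the two classes, apply the inequality to the subclass with $f\in RB_H$ and $P\phi\le x_l$. We can take $b\lesssim1$, $a_1\lesssim aR$, $\sigma^2\lesssim x_l$ and $y=\eta+r+l+3$.

Since $r/n\lesssim\rho_R^2$, we have $y/n\lesssim x_l/W_0$. Also $\psi_R(\sqrt{x_l})\le W_0^{-(1+p)/2}x_l$. For large $W_0$ the supremum is thus at most $x_l/20$. The failure probabilities sum to less than $e^{-\eta}$. For a given $\phi$, use the least $l$ with $P\phi\le x_l$.
\end{proof}

We turn to the scores. By Lemma~\ref{lem:score}, (B1) and the Cauchy--Schwarz inequality, every array $v$ satisfies
\begin{equation}\label{eq:crude}
|\ep X(v,h_{f,g})|\lesssim\|v\|_n\,d_n(f,g).
\end{equation}
For the arrays used in the tests, much more is true.

\begin{lem}\label{lem:chain}
The following holds on the event of Lemma~\ref{lem:entropy}. Let $R=2^r$, $f,g\in RB_H$, and $\rho\in(0,1]$ with $d_n(f,g)\le\rho$. Let $v\in\mathcal V_j$, where $\kappa_j<\infty$.
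\begin{enumerate}
\item[(a)] If $2^{-j}\le u\le1$ and $\|v\|_\infty\lesssim u$, then $|\ep X(v,h_{f,g})|\lesssim u\{\psi_R(\rho)+\rho\kappa_j\}$.
\item[(b)] If $\|v\|_n\lesssim2^{-j}$ and $\kappa_j\le2^{-j}$, then $|\ep X(v,h_{f,g})|\lesssim\psi_R(\rho)+\rho_R^2+2^{-j}\kappa_j$.
\end{enumerate}
\end{lem}
\begin{proof}
First consider a single pair in $\mathcal P_{r,k}$, and put $\ell=\Ent(2^{-j})+(aR2^k)^{2p}$. Since $|\mathcal V_j|\le3\Cov(2^{-j})^2$ and $j+r+k\lesssim\ell$, the corresponding tests have $\log(2/\pi_\iota)\lesssim\ell+\log|m|$. For $\sigma\in[2^{-j-k},1]$ we claim that
\begin{equation}\label{eq:link}
|\ep X|\lesssim\sigma\sqrt{\ell/n}
\end{equation}
in each of two cases:
\begin{enumerate}
\item[(i)] $\ep b^2\lesssim\sigma^2$;
\item[(ii)] $\ep X^2\lesssim\sigma^2$ and $\ell\lesssim n\sigma^2$.
\end{enumerate}
In case (i), use \eqref{eq:capital} with $m=\lfloor\sqrt\ell/\sigma\rfloor$. Then $\log m\lesssim\ell$, and the last two terms of \eqref{eq:capital} sum to at most $3\theta\,\ep b^2$.

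In case (ii), let $b_*\lesssim1$ be a constant that bounds every $b_i$. If $\sqrt n<2b_*$, the claim follows from $|\ep X|\lesssim\sigma$. Otherwise take $m=\lfloor\min\{\sqrt\ell/\sigma,\sqrt n/(2b_*)\}\rfloor$. This is of order $\sqrt\ell/\sigma$, and the last term of \eqref{eq:capital} vanishes. This proves \eqref{eq:link}.

(a) Let $f_k,g_k\in F_{r,k}$ be within $2^{-k}$ of $f,g$, and let $k_0$ be the least $k$ with $2^{-k}\le\rho$. Then
\begin{equation}\label{eq:chain}
h_{f,g}=h_{f_{k_0},g_{k_0}}+\sum_{k\ge k_0}(h_{f_{k+1},f_k}-h_{g_{k+1},g_k}),
\end{equation}
and by \eqref{eq:crude} the scores may be summed term by term. Each pair at level $k$ belongs to $\mathcal P_{r,k}$ and has $d_n$-distance at most $4\cdot2^{-k}$. Case (i) with $\sigma=u2^{-k}$ bounds the total by a multiple of
\[
u\sum_{k\ge k_0}2^{-k}\Big\{\frac{(aR2^k)^p}{\sqrt n}+\kappa_j\Big\}\lesssim u\{\psi_R(\rho)+\rho\kappa_j\}.
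\]

(b) Note that (a) always applies with $u=1$. Let $\sigma=2^{-j}\vee\rho_R$. Since $\kappa_j\le2^{-j}$, we have $\sigma\kappa_j\le2^{-j}\kappa_j+\rho_R^2$. It therefore suffices to prove the bound $\psi_R(\rho)+\sigma\kappa_j$. If $\sigma\ge\rho$, this follows from (a).

If $\sigma<\rho$, let $k$ be the least integer with $2^{-k}\le\sigma$, and write
\[
h_{f,g}=h_{f,f_k}+h_{f_k,g_k}-h_{g,g_k}.
\]
By (a), the first and last terms contribute $\lesssim\psi_R(\sigma)+\sigma\kappa_j$. For the middle term, $\ep X^2\lesssim\|v\|_n^2\lesssim\sigma^2$. Also $\ell\lesssim n\kappa_j^2+(aR/\sigma)^{2p}\lesssim n\sigma^2$, because $\sigma\ge\rho_R$. So case (ii) gives the same bound. Finally, $\psi_R(\sigma)\le\psi_R(\rho)$.
\end{proof}

\begin{lem}\label{lem:mart}
Define
\[
\mathcal M(f,g)=\hat\Risk(\bar f)-\hat\Risk(\bar g)+\ep X(1/G,h_{f,g})-\ep(E_f-E_g).
\]
Condition on covariates in the event of Lemma~\ref{lem:entropy}. With conditional probability at least $1-e^{-\eta}$, for all $R,f,g,\rho$ as in Lemma~\ref{lem:chain},
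\[
|\mathcal M(f,g)|\lesssim\psi_R(\rho)+\rho\sqrt{\eta/n}.
\]
\end{lem}
\begin{proof}
Condition also on the auxiliary data. The nets are then fixed, the pairs $(T_i,C_i)$ are independent, and $A_i$ is determined by the first $i-1$ of these pairs. For fixed $(g,g')$, Lemma~\ref{lem:score} shows that $\mathcal M(g,g')$ is an average of martingale differences. The $i$-th difference is bounded in absolute value by a constant times $|\bar g(Z_i)-\bar g'(Z_i)|$.

Apply the Azuma--Hoeffding inequality to each pair in $\mathcal P_{r,k}$, with failure probability $e^{-\eta}2^{-r-k-2}/|\mathcal P_{r,k}|$. With probability at least $1-e^{-\eta}$, all these pairs satisfy
\[
|\mathcal M(g,g')|\lesssim d_n(g,g')\sqrt{\{(a2^{r+k})^{2p}+\eta\}/n}.
\]
Now $\mathcal M(f,g)$ is linear in $h_{f,g}$, and $|\mathcal M(f,g)|\lesssim d_n(f,g)$. Summing along \eqref{eq:chain} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
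We work on the intersection of the events of Lemmas~\ref{lem:entropy}, \ref{lem:transfer} and~\ref{lem:mart}, which has probability at least $1-3e^{-\eta}$. The rest of the argument is deterministic. Fix $\Go\in\G$, and let $(y_1,y_2)$ be one of the pairs
\begin{gather*}
\big(\|\Gh-G\|_n,\ 0\big),\qquad
\big(\|\Go-G\|_n+J_n(\|\Gh-\Go\|_\infty),\ 0\big),\\
\big(\|\Go-G\|_n,\ J_n(\|\Gh-\Go\|_n\vee u_n)\big).
\end{gather*}
The infimum of $y_1^\gamma+y_2$ over all these choices is at most $2\Xi_n$. It is therefore enough to prove the theorem with $y_1^\gamma+y_2$ in place of $\Xi_n$.

\emph{Step 1: the score at the true weights.} Let $R,f,g,\rho$ be as in Lemma~\ref{lem:chain}, and abbreviate $S(v)=|\ep X(v,h_{f,g})|$. We show that
\begin{equation}\label{eq:true}
S(1/G)\lesssim\psi_R(\rho)+\rho_R^2+\rho(n^{-1/2}+y_1)+y_2.
\end{equation}
The functional $S$ is subadditive, and $x\mapsto1/x$ is Lipschitz on $[K,1]$. Lemma~\ref{lem:chain}(a) with $j=0$ gives $S(1/\Gh)\lesssim\psi_R(\rho)+\rho n^{-1/2}$. For the first pair, \eqref{eq:true} follows by applying \eqref{eq:crude} to $1/G-1/\Gh$.

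For the other two pairs, \eqref{eq:crude} gives $S(1/G-1/\Go)\lesssim\rho\|\Go-G\|_n$, and it remains to bound $S(1/\Go-1/\Gh)$. Put
\[
(\eps,\rho')=\begin{cases}(\|\Gh-\Go\|_\infty,\ \rho)&\text{for the second pair},\\ (\|\Gh-\Go\|_n\vee u_n,\ 1)&\text{for the third pair}.\end{cases}
\]
We may assume $\eps>0$. It suffices to show, for each $u\in(0,\eps]$ at which the integral is finite, that
\begin{equation}\label{eq:dudley}
S(1/\Go-1/\Gh)\lesssim\psi_R(\rho)+\rho_R^2+\rho'\Big(u+n^{-1/2}\int_u^\eps\sqrt{\Ent}\Big).
\end{equation}
If $u>\eps/2$, this follows from \eqref{eq:crude}. Otherwise let $j_0\le j_1$ be the largest integers with $2^{-j_0}\ge\eps$ and $2^{-j_1}\ge2u$. Choose $G_j\in\G_j$ within $2^{-j}$ of $\Go$, and write
\[
\frac1{\Go}-\frac1{\Gh}=\Big(\frac1{G_{j_0}}-\frac1{\Gh}\Big)+\sum_{j_0<j\le j_1}\Big(\frac1{G_j}-\frac1{G_{j-1}}\Big)+\Big(\frac1{\Go}-\frac1{G_{j_1}}\Big).
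\]
The first term contributes $\lesssim\psi_R(\rho)+\rho_R^2+\rho'2^{-j_0}\kappa_{j_0}$. For the second pair this is Lemma~\ref{lem:chain}(a). For the third it is Lemma~\ref{lem:chain}(b), which applies because $\kappa_{j_0}\le\sqrt{\Ent(u_n)/n}\le u_n\le2^{-j_0}$. By Lemma~\ref{lem:chain}(a), the $j$-th summand contributes $\lesssim2^{-j}\{\psi_R(\rho)+\rho\kappa_j\}$. By \eqref{eq:crude}, the last term contributes $\lesssim\rho u$.

Since $\Ent$ is nonincreasing,
\[
2^{-j_0}\kappa_{j_0}\le\frac4{\sqrt n}\int_{\eps/2}^\eps\sqrt\Ent,\qquad
\sum_{j_0<j\le j_1}2^{-j}\kappa_j\le\frac2{\sqrt n}\int_u^\eps\sqrt\Ent .
\]
This proves \eqref{eq:dudley}, and hence \eqref{eq:true}.

\emph{Step 2: imputed and true risks.} Put
\[
\Gamma(f,g)=\big|\Risk(\bar f)-\Risk(\bar g)-\hat\Risk(\bar f)+\hat\Risk(\bar g)\big|.
\]
By the definition of $\mathcal M$,
\[
\Gamma(f,g)\le|(\ep-P)(E_f-E_g)|+|\mathcal M(f,g)|+S(1/G).
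\]
Lemmas~\ref{lem:transfer} and~\ref{lem:mart} and \eqref{eq:true} give, for some $c\lesssim1$,
\begin{equation}\label{eq:dev}
\Gamma(f,g)\le\frac{PE_f+PE_g}{10}+c\Big\{\psi_R(\rho)+\rho_R^2+\frac\eta n+\rho\Big(\sqrt{\frac\eta n}+y_1\Big)+y_2\Big\}.
\end{equation}

\emph{Step 3: localization.} Write $\Phi(f)=\lambda\|f\|_H^2+PE_f$, $\xi=a^{2p}/(\lambda^pn)$, and
\[
\Delta=\lambda+\xi^{1/\omega}+(\eta/n)^{1/(2-\vartheta)}+y_1^\gamma+y_2.
\]
By \eqref{eq:svm}, $\Phi(f_\lambda)\le\Phi(f_0)+\Gamma(f_\lambda,f_0)$. Since $\Gamma\le4Mc_L$, the theorem is immediate if $\xi>1$. Assume $\xi\le1$, so that $\xi\le\Delta$. Also $\eta/n\le\Delta$.

For $W\ge1$ set $x=\Phi(f_\lambda)+\Phi(f_0)+W\Delta$. Let $R$ be the power of two in $[\sqrt{x/\lambda},2\sqrt{x/\lambda})$. Then $R\ge1$ and $f_\lambda,f_0\in RB_H$. With constants that do not depend on $W$,
\[
\rho_R^2\lesssim(\xi x^p)^{1/(1+p)}\le W^{-1/2}x,\qquad \eta/n+y_2\lesssim x/W.
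\]
Lemma~\ref{lem:transfer} and (B2) give $d_n(f_\lambda,f_0)^2\lesssim x^\vartheta+x$. Since $d_n\le1$, we can choose $\rho\in(0,1]$ with $d_n(f_\lambda,f_0)\le\rho\lesssim x^{\vartheta/2}$. Then
\begin{align*}
\psi_R(\rho)&\lesssim\xi^{1/2}x^{p/2+\vartheta(1-p)/2}=x(\xi/x^\omega)^{1/2}\le W^{-1/2}x,\\
\rho\big(\sqrt{\eta/n}+y_1\big)&\lesssim x^{\vartheta/2}\Delta^{1-\vartheta/2}\le W^{-1/2}x .
\end{align*}
For $W$ large enough, \eqref{eq:dev} yields $\Gamma(f_\lambda,f_0)\le x/3$. Thus $\Phi(f_\lambda)\le\Phi(f_0)+x/3$, which rearranges to $\Phi(f_\lambda)\le2\Phi(f_0)+W\Delta/2$.\qed

\subsection{Additional Proofs}\label{app:add}
\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
By \eqref{eq:dom}, $l_i(G)$ is well defined, and almost surely $0<l_i(G)\le e^{1/n}l_i(\Go)$. Let $w_i(G')$ be the normalized weights of Example~\ref{ex:lik}. Let $\E_i$ denote expectation given all the covariates and $(T_m,C_m)$ for $m<i$. Put
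\[
r_i=\sum_{G'}w_i(G')\{l_i(G')/l_i(G)\}^{1/2},\qquad D_i=1-\E_ir_i .
\]
Since $\E_ir_i\le e^{-D_i}$, the product $\prod_ir_ie^{D_i}$ has mean at most one. By telescoping,
\[
\prod_ir_i=\frac1N\sum_{G'}\prod_i\{l_i(G')/l_i(G)\}^{1/2}\ge\frac{e^{-1/2}}N .
\]
Hence $\sum_iD_i\le\log N+\frac12+\eta$ with probability at least $1-e^{-\eta}$.

Given $(Z_i,T_i)$, $l_i(G')$ is the density of $C_i\wedge T_i$ under $G'$, where the dominating measure is restricted to $[0,T_i)$ and given a unit mass at $T_i$. So the conditional mean of $\{l_i(G')/l_i(G)\}^{1/2}$ is the Hellinger affinity $\mathfrak a$ between the two laws of $C_i\wedge T_i$. Their squared total variation distance is at most $2(1-\mathfrak a)$, and it bounds $\sup_{t\le T_i}|G'(t|Z_i)-G(t|Z_i)|^2$.

By Jensen's inequality, $x_i=\sup_{t\le T_i}|\Gh_i(t)-G(t|Z_i)|^2$ therefore satisfies $\E_ix_i\le2D_i$. As $x_i\in[0,1]$, we get $\E_ie^{x_i}\le e^{4D_i}$. Hence $\sum_ix_i\le4\sum_iD_i+\eta$ with probability at least $1-e^{-\eta}$. Combine the two bounds and use $U_i\le T_i$.
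\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We perturb the failure and censoring distributions in a common direction, as in \citet{RTLV}, and hide the direction among many, as in lower bounds for sparse models \citep{CG}. The perturbation is arranged so that the Bayes function does not depend on the direction.

Let $\kappa=\sqrt{\log N/n}\le1$. Replacing $\eps$ by $\eps\wedge\kappa^{1-\vartheta}$ does not change $\Xi(n,N,\eps)$. We may thus assume $\eps\le\kappa^{1-\vartheta}$, in which case $\Xi(n,N,\eps)=(\eps\kappa)^\gamma$. Put
\[
b=\frac{\eps\vee\kappa}{16},\qquad \eps_0=\frac\eps{16},\qquad \mu=b\eps_0,\qquad \nu=\frac{\kappa^2}{(\eps\vee\kappa)^2},\qquad m=\lfloor N/2\rfloor .
\]
Then $\sqrt\nu\,\mu=\eps\kappa/256$ and $n\nu b^2=(\log N)/256$.

\emph{The distributions.} Let $Z$ be uniform on $[0,1]$. Let $\chi_1,\dots,\chi_m$ be orthogonal $\pm1$-valued functions on $[0,\nu]$. Given $Z$, let $T\in\{\tau/4,3\tau/4,\tau\}$ and $C\in\{\tau/2,\tau\}$ be independent, and write
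\[
S_1=P(T>\tau/4\,|\,z),\qquad S_2=P(T=\tau\,|\,z),\qquad g=P(C=\tau\,|\,z).
\]
Under $P_0$, let $(S_1,S_2,g)=(\frac34,\frac12,\frac12)$. For $\varsigma=\pm1$ and $j\le m$, let $P_{\varsigma,j}$ agree with $P_0$ for $z>\nu$, and for $z\le\nu$ let
\[
S_1=\tfrac34(1+\varsigma b\chi_j),\qquad S_2=\tfrac12(1+\varsigma\mu),\qquad g=\frac{1+\eps_0\chi_j}{2(1+\varsigma\mu)} .
\]
We have $S_2\le S_1\le1$ and $|g-\frac12|\le\eps_0$. Let $\G$ consist of the censoring distributions of the $P_{\varsigma,j}$, and let $\Gh$ be that of $P_0$. Then (a) holds, as do (A1) and (A2) with $K=1/4$.

\emph{Indistinguishability.} The four values of $(U,\delta)$ have conditional probabilities $1-S_1$, $S_1-S_1g$, $S_1g-S_2g$ and $S_2g$. Under $P_0$ these are $(p_1,\dots,p_4)=(\frac14,\frac38,\frac18,\frac14)$. Under $P_{\varsigma,j}$, for $z\le\nu$,
\[
S_1g=\frac38+\frac38\cdot\frac{\varsigma b+\eps_0}{1+\varsigma\mu}\,\chi_j,\qquad S_2g=\frac14+\frac{\eps_0}4\chi_j .
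\]
So the four probabilities are $p_o+d_o\chi_j$, where the $d_o$ depend on neither $j$ nor $z$. They sum to zero, and their absolute values are at most $\frac34b,\frac32b,b,\frac14b$. Hence $I=\sum_od_o^2/p_o\le17b^2$.

The likelihood ratios of $P_{\varsigma,j}$ and $P_{\varsigma,j'}$ for one observed triplet have inner product $1+\nu I\,\indi{j=j'}$ under $P_0$. The mixture $\bar P_\varsigma=m^{-1}\sum_jP_{\varsigma,j}^n$ of observed-data laws therefore satisfies
\[
\chi^2(\bar P_\varsigma,P_0^n)=\frac{(1+\nu I)^n-1}m\le\frac{N^{17/256}-1}{N/3}\le\frac{51}{256}<\frac14 .
\]
Each mixture is within total variation distance $1/4$ of $P_0^n$. So $\bar P_+$ and $\bar P_-$ are within $1/2$ of each other.

\emph{The loss.} Let $Y(t)=2\cdot\indi{t>3\tau/4}-1$, so that $\E[Y|z]=\varsigma\mu\indi{z\le\nu}$. Let $H$ have kernel $\indi{z\le\nu}\indi{z'\le\nu}$. Its entropy numbers are at most $2^{1-i}$, which gives (B3).

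For $\vartheta=0$ take the hinge loss. Then $\nu=1$, $f^*=\varsigma$, and (B1) and (B2) hold with $M=1$. For $\vartheta>0$ put $q=2/\vartheta$ and $\zeta=\nu^{q/2-1}\le1$, and take
\[
L(z,y,s)=(1-ys)_++\zeta|s|^q/q .
\]
This satisfies (B1) with $M=1$ and $c_L=4$. For $z\le\nu$ and $|s|\le1$, the conditional risk is $1-\varsigma\mu s+\zeta|s|^q/q$.

We have $\mu\le\zeta$. This is clear if $\eps\le\kappa$. Otherwise $\mu\le\eps^2\le(\kappa/\eps)^{q-2}=\zeta$, because $\eps\le\kappa^{1-\vartheta}$. So the stationary point $s^*=\varsigma(\mu/\zeta)^{1/(q-1)}$ lies in $[-1,1]$, and $f^*=s^*\indi{z\le\nu}\in B_H$. For $\bar f=s\indi{z\le\nu}$, uniform convexity of $|s|^q$ with $q\ge2$ gives
\[
\Risk(\bar f)-\Risk^*\ge c_q\nu\zeta|s-s^*|^q=c_q\{P(\bar f-f^*)^2\}^{q/2}
\]
for some $c_q>0$. This is (B2), and (b) is proved.

\emph{Conclusion.} The risk depends on $\varsigma$ but not on $j$. The average of the two risks is minimized by $f=0$. Under either sign, the excess risk of $f=0$ is
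\[
D=\frac{\nu\mu^\gamma\zeta^{1-\gamma}}\gamma=\frac{(\sqrt\nu\,\mu)^\gamma}\gamma\ge2^{-17}(\eps\kappa)^\gamma ,
\]
where we used $\gamma=q/(q-1)$; for $\vartheta=0$ this reads $D=\mu$. Hence the two excess risks of any function sum to at least $2D$, and at least one of them is at least $D$.

For any learning method, the probabilities under $\bar P_+$ and $\bar P_-$ that the corresponding excess risk is at least $D$ thus sum to at least $1-1/2$. One of them is at least $1/4$, and so is the probability under some component $P_{\varsigma,j}$. This proves (c).

When $\vartheta=1$, $L=\{(y-s)^2+1\}/2$ for $|s|\le1$. Clipping does not increase squared error, so the result holds for that loss as well.
\end{proof}

\end{document}
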